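\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\conv}{conv}

\title{Average consensus with convergent faulty agents:\\ a short soundness proof for a corrected selection rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the resilient average consensus method of Ramos, Silvestre, Teixeira and Pequito, in which every agent runs one iteration for each set of at most $f$ excluded agents and selects one of the results. We show that its soundness theorem is false as printed, and we give a short proof of a corrected version that changes only the selection step of the method. We assume that at most $f$ agents are faulty, that all values sent by a faulty agent converge to one limit (which may depend on the agent), and that the network stays connected when any $f$ or fewer agents are removed. The non-faulty agents then converge to the exact average of their initial states. The connectivity hypothesis is stronger than the printed one, although the original analysis also uses it. Neither generic initial states nor a tolerance parameter are needed. We also give a direct proof of the privacy theorem for $f=0$, and we close with two counterexamples that explain the corrections.
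\end{abstract}

\section{Introduction}\label{sec:intro}

Average consensus is a basic step in sensor fusion, multi-robot coordination and distributed optimization. In these applications, agents may wish to hide their data, and some of them may disobey the protocol.

\textbf{Privacy} can be obtained at no cost in accuracy if each agent perturbs its state for a while and then cancels the total perturbation. This idea appears in Manitara and Hadjicostis~\cite{manitara}; see also Mo and Murray~\cite{mo}.

\textbf{Resilience} has been approached in several ways. Discarding extreme values gives agreement in robust networks, though not on the average~\cite{leblanc}. Agents that know the network can identify $f$ misbehaving agents, for generic weights, with connectivity $f+1$ if these do not collude and $2f+1$ if they do~\cite{pasqualetti}. The exact average can also be recovered from trust assessments or two-hop information~\cite{hadjicostis}. A further option is to run one iteration for every candidate set of faulty agents~\cite{general}.

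Ramos, Silvestre, Teixeira and Pequito~\cite{source} combine the last option with cancelling noise. Their main theorem~\cite[Theorem~1]{source} asserts that the non-faulty agents reach the average of their initial states. That statement cannot be proved verbatim, for two reasons.
\begin{enumerate}
\item The selection rule can accept a corrupted entry when the faulty agents have different limits (Example~I). We replace the rule and keep the weights, the noise and the messages.
\item The printed hypothesis asks only that the non-faulty agents form a connected network. The limits that an agent observes may then fail to determine the average (Example~II). We require connectivity after the removal of \emph{any} set of at most $f$ agents, which is how the hypothesis is invoked in the proof of~\cite[Corollary~1]{source}. Remark~\ref{rem:weak} treats the printed hypothesis, at the price of changing the protocol further.
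\end{enumerate}

The \textbf{main contribution} of this paper is a short proof of the theorem so corrected (Theorem~\ref{th:sound}). The argument in~\cite{source} tries to identify the faulty set, and so must show that certain limits are different. We show only that all sets compatible with the limits give the same answer. This removes the ordered search through subsets, the tolerance $\varepsilon$, and the genericity hypothesis~\cite[Assumption~3]{source}. In addition, a single formula replaces the two convergence lemmas of~\cite{source}.

Two ingredients are borrowed. Describing the influence of stubborn agents by a stopped random walk is standard~\cite{acemoglu,ghaderi}. Choosing the subset with the smallest inconsistency is the principle of multi-observer secure estimation~\cite{chong}. What we add is the pair of conditions (C1)--(C2) below and Lemma~\ref{lem:unique}.

\section{Problem statement}\label{sec:problem}

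Consider a network $\cG$ with agents $\cV=\{1,\dots,n\}$ and an integer $0\le f<n$. We write $\cN_v$ for the set of neighbors of $v$, with $v\notin\cN_v$, and $\cG\setminus S$ for the network left after deleting the agents in $S$. Let
\[
\cP=\{S\subseteq\cV:|S|\le f\},\qquad S+j=S\cup\{j\},\qquad S-j=S\setminus\{j\}.
\]
An unknown set $\cF\in\cP$ of agents is faulty. Each non-faulty agent $v$ has an initial state $a_v\in\mathbb R$. At time $k$, every agent $v$ sends a vector $(x^{(k)}_{v,S})_{S\in\cP}$ to its neighbors. The goal is for each non-faulty agent to select a scalar state $\hat x_v^{(k)}$ such that
\begin{equation}\label{eq:goal}
\lim_{k\to\infty}\hat x^{(k)}_v=\frac{1}{n-|\cF|}\sum_{j\notin\cF}a_j .
\end{equation}

\begin{assumption}\label{ass:local}
The network is undirected. Each agent knows $\cV$, $f$ and its own neighbors.
\end{assumption}

\begin{assumption}\label{ass:conn}
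The network $\cG\setminus S$ is connected for every $S\in\cP$.
\end{assumption}

\begin{assumption}\label{ass:faulty}
For each $u\in\cF$ there is $\varphi_u\in\mathbb R$ such that $x^{(k)}_{u,S}\to\varphi_u$ for every $S\in\cP$.
\end{assumption}

Assumption~\ref{ass:conn} says that the non-faulty agents remain connected whichever set in $\cP$ is faulty. Assumption~\ref{ass:faulty} includes the fault model of~\cite[Algorithm~4]{source}, where a faulty agent writes the same convergent sequence in all its entries. The numbers $a_v$ and $\varphi_u$ are arbitrary, and any of them may coincide.

\section{Average consensus with a corrected selection rule}\label{sec:main}

We first recall the iteration of~\cite{source} and describe the new selection rule. We then prove soundness (Theorem~\ref{th:sound}), privacy for $f=0$ (Theorem~\ref{th:private}), and a complexity bound (Proposition~\ref{prop:cost}).

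\subsection{Design of the weights and the noise}

For $S\in\cP$, let $A^S$ be a doubly stochastic matrix indexed by $\cV\setminus S$ that is positive exactly on the diagonal and on the edges of $\cG\setminus S$. The choice in~\cite[Algorithm~1]{source} gives every edge the weight $1/(\Delta_S+1)$, where $\Delta_S$ is the maximum degree of $\cG\setminus S$. The edge weight $1/n$ also works and needs only local information.

Each non-faulty agent $i$ draws Gaussian noise $\eta_i^{(0)},\dots,\eta_i^{(T-1)}$ and cancels it at a time $T\ge1$, so that
\begin{equation}\label{eq:noise}
\sum_{k=0}^{T}\eta_i^{(k)}=0,\qquad \eta_i^{(k)}=0\quad\text{for }k>T.
\end{equation}
For every $S\in\cP$ with $i\notin S$, it computes
\begin{equation}\label{eq:update}
x^{(0)}_{i,S}=a_i+\eta_i^{(0)},\qquad
x^{(k+1)}_{i,S}=\sum_{j\notin S}A^S_{ij}\,x^{(k)}_{j,S}+\eta_i^{(k+1)} .
\end{equation}
The entries with $i\in S$ are unused.

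\subsection{Scalar state selection}

A non-faulty agent $v$ arranges its current information in a \emph{table} $z^{(k)}:\cP\to\mathbb R$. If $v\notin S$, it sets $z^{(k)}(S)=x^{(k)}_{v,S}$. If $v\in S$, it sets $z^{(k)}(S)=x^{(k)}_{w,S}$ for a fixed neighbor $w\notin S$, which may be faulty. Such a neighbor exists because $\cG\setminus(S-v)$ is connected and has at least two agents.

We say that $S\in\cP$ \emph{explains} a table $z$ if
\begin{align}
&z(R)\in\conv\{z(S-u):u\in S\setminus R\}
&&\text{for all }R\in\cP\text{ with }R\not\supseteq S,\tag{C1}\\
&\sum_{j\notin R}\bigl(z(R+j)-z(R)\bigr)=0
&&\text{for all }R\supseteq S\text{ with }|R|<f.\tag{C2}
\end{align}
Here $\conv$ is the interval between the smallest and the largest value. Both conditions describe what the limits should look like if $S$ is the faulty set. In (C1), a corrupted entry lies between the limits of the faulty agents that it fails to exclude. In (C2), an uncorrupted average equals the mean of its leave-one-out averages.

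The \emph{residual} $\rho(S,z)$ is the largest violation of these conditions, measured by the distance to the interval in (C1) and by the absolute value of the sum in (C2). For $f=0$ there are no conditions and we put $\rho=0$. The residual is continuous in $z$, and it vanishes exactly when $S$ explains $z$.

\subsection{Main algorithm}

\begin{algorithm}[ht]
\caption{Average consensus at a non-faulty agent $v$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE compute the entries $x^{(k)}_{v,S}$ by~\eqref{eq:update} and exchange vectors with the neighbors
\STATE form the table $z^{(k)}$
\STATE choose any $S_k\in\cP$ that minimizes $\rho(\,\cdot\,,z^{(k)})$
\STATE $\hat x_v^{(k)}\gets z^{(k)}(S_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first lemma finds the limit of every entry. It uses two textbook facts~\cite[Chapters~1 and~4]{levin}. A finite irreducible Markov chain almost surely visits every state. If it is also aperiodic and doubly stochastic, its distribution converges to the uniform one.

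\begin{lemma}\label{lem:limits}
Let Assumption~\ref{ass:faulty} hold, let $S\in\cP$ with $\cG\setminus S$ connected, and let $i\notin S$. Then $x^{(k)}_{i,S}$ converges. If $S\not\supseteq\cF$, the limit lies in $\conv\{\varphi_u:u\in\cF\setminus S\}$. If $S\supseteq\cF$, the limit is the mean of $(a_j)_{j\notin S}$.
\end{lemma}

\begin{proof}
Let $X_0=i,X_1,\dots$ be the Markov chain with transition matrix $A^S$, which is irreducible and aperiodic. Let $\tau$ be the time of its first visit to $\cF$. Then
\[
x^{(T+k)}_{i,S}=\mathbb E\Bigl[x^{(T+k-t)}_{X_t,S}\Bigr],\qquad\text{where }t=\min\{\tau,k\}.
\]
This is trivial if $k=0$ or $i\in\cF$. Otherwise it follows from~\eqref{eq:update} by induction on $k$, conditioning on $X_1$.

If $S\not\supseteq\cF$, then $\tau<\infty$ almost surely, and the right side tends to $\mathbb E[\varphi_{X_\tau}]$ by bounded convergence. If $S\supseteq\cF$, then $t=k$, and the right side tends to the mean of $(x^{(T)}_{j,S})_{j\notin S}$. This is the mean of $(a_j)_{j\notin S}$, since $A^S$ preserves sums and the noise adds up to zero.
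\end{proof}

The second lemma shows that it does not matter which explanation an agent chooses.

\begin{lemma}\label{lem:unique}
If $S$ and $S'$ both explain a table $z$, then $z(S)=z(S')$.
\end{lemma}

\begin{proof}
\emph{Suppose that one set contains the other}, say $S'\subsetneq S$. Take $u\in S\setminus S'$ and put $R=S-u$. For $j\notin S$ we have $S\setminus(R+j)=\{u\}$, so (C1) for $S$ gives $z(R+j)=z(R)$. Only the term $j=u$ is then left in (C2) for $S'$ at $R$, and hence $z(S-u)=z(S)$. As this holds for all $u\in S\setminus S'$, condition (C1) for $S$ at $S'$ gives $z(S')=z(S)$.

\emph{Otherwise}, $D=S\setminus S'$ and $D'=S'\setminus S$ are both nonempty. Label each $u\in D$ with $z(S-u)$ and each $u\in D'$ with $z(S'-u)$. By (C1) for $S$, the number $z(S')$ and all labels of $D'$ lie in the interval spanned by the labels of $D$. The same holds with the roles exchanged. So the labels of $D$ and those of $D'$ span the same interval $[m,M]$, which contains $z(S)$ and $z(S')$. It suffices to rule out $m<M$.

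If $m<M$, call an agent of $D\cup D'$ \emph{low} if its label is $m$, and \emph{high} otherwise. Both kinds occur in $D$ and in $D'$. Let $R$ consist of $S\cap S'$, the high agents of $D$ and the low agents of $D'$. Define $R'$ likewise, with $D$ and $D'$ exchanged. Since $|R|+|R'|=|S|+|S'|\le2f$, we may assume by symmetry that $R\in\cP$. Now $S\setminus R$ consists of the low agents of $D$, so (C1) gives $z(R)=m$. But $S'\setminus R$ consists of the high agents of $D'$, so (C1) also gives $z(R)>m$, a contradiction.
\end{proof}

\begin{theorem}[Soundness]\label{th:sound}
Let Assumptions~\ref{ass:local}--\ref{ass:faulty} hold and let $|\cF|\le f$. For all initial states and every realization of the noise, each non-faulty agent running Algorithm~\ref{alg:main} satisfies~\eqref{eq:goal}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:limits}, the tables $z^{(k)}$ of the agent converge to a table $z$, and $z(\cF)$ is the desired average. The lemma also gives $z(\cF-u)=\varphi_u$ for $u\in\cF$, and therefore (C1) for $\cF$. Condition (C2) for $\cF$ holds because the mean of $(a_j)_{j\notin R}$ is the mean of its leave-one-out means. Thus $\cF$ explains $z$.

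It follows that $\rho(S_k,z^{(k)})\le\rho(\cF,z^{(k)})\to0$. By continuity, every set that is chosen infinitely often explains $z$. Since $\cP$ is finite, Lemma~\ref{lem:unique} gives $z(S_k)=z(\cF)$ for all large $k$. Hence $\hat x_v^{(k)}=z^{(k)}(S_k)\to z(\cF)$.
\end{proof}

\begin{remark}
The proof never uses symmetry of the network. It covers directed networks in which each $\cG\setminus S$ is strongly connected and carries weights $A^S$ as above, with tables read from in-neighbors. These are the extensions considered in~\cite[Remarks~2 and~3]{source}.
\end{remark}

\begin{remark}\label{rem:weak}
Suppose that only $\cG\setminus\cF$ is connected and that each faulty agent writes one number in all its entries, exactly as printed in~\cite{source}. Then~\eqref{eq:goal} can still be attained if the protocol is changed as follows (no change is needed for $f=0$). Each non-faulty agent $j$ writes $x^{(0)}_{j,\emptyset}+1$ in its unused entry $x^{(0)}_{j,\{j\}}$. A neighbor is now faulty if and only if its first vector is constant. The agents discard these neighbors and run the entry $\emptyset$ with weight $1/n$ on the remaining edges. This is~\eqref{eq:update} for $S=\cF$, so Lemma~\ref{lem:limits} gives~\eqref{eq:goal}. Unlike Theorem~\ref{th:sound}, this variant depends on exact equality of the faulty entries.
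\end{remark}

We turn to privacy. The next statement contains~\cite[Theorem~2]{source}. In place of the observability analysis used there, we exhibit a second execution that the observer cannot tell from the first, as is common in the literature (see, e.g.,~\cite{ruan}).

\begin{theorem}[Privacy without resilience]\label{th:private}
Let $f=0$, and consider~\eqref{eq:noise}--\eqref{eq:update} with any doubly stochastic matrix $A$ whose graph $\cG$ is undirected and connected. Suppose that agent $u$ knows $A$, its own initial state and noise, and all values sent by the agents in $\cN_u+u$. Let $v$ be an agent that lies outside $\cN_u+u$ or has a neighbor outside $\cN_u+u$. Then every real value of $a_v$ is compatible with what $u$ knows.
\end{theorem}

\begin{proof}
Choose $w\in\cN_v+v$ outside $\cN_u+u$, and let $e_w$ be the corresponding coordinate vector. For $s\in\mathbb R$, make the replacements
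\[
a\mapsto a+s(I-A)e_w,\qquad
\eta^{(0)}\mapsto\eta^{(0)}+sAe_w,\qquad
\eta^{(1)}\mapsto\eta^{(1)}-sAe_w .
\]
Condition~\eqref{eq:noise} still holds. The vector $x^{(0)}$ changes by $se_w$, while $x^{(1)}$ and all later vectors are unchanged. As $w\ne u$ and $A_{uw}=0$, the initial state and the noise of $u$ are unchanged too. So the information of $u$ does not depend on $s$. On the other hand, $a_v$ changes by $s(I-A)_{vw}$, where $(I-A)_{vw}$ equals $1-A_{vv}>0$ if $w=v$ and $-A_{vw}<0$ otherwise.
\end{proof}

\begin{remark}\label{rem:leak}
We make no privacy claim for $f\ge1$, and the one in~\cite[Corollary~1]{source} fails. If $f\ge1$, Assumption~\ref{ass:conn} holds and no agent is faulty, then Lemma~\ref{lem:limits} gives $a_j=n\,z(\emptyset)-(n-1)\,z(\{j\})$ for the limit table of any agent. The leak comes from the iteration~\eqref{eq:update}, whichever selection rule is used.
\end{remark}

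Finally, the new rule meets the complexity bound of~\cite[Proposition~1]{source}.

\begin{proposition}[Computational complexity]\label{prop:cost}
Given the weights, $N$ iterations of Algorithm~\ref{alg:main} cost agent $v$ at most $\mathcal O(\max\{|\cN_v|,fn^{2f}\}N)$ operations.
\end{proposition}

\begin{proof}
One update costs $\mathcal O(|\cN_v||\cP|)$. The sums in (C2) do not depend on $S$ and have at most $f|\cP|$ terms in total. Once they are known, each pair $(S,R)$ costs $\mathcal O(f)$. The bound follows from $|\cP|\le n^f+1$ and $|\cN_v|<n$.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

Both examples use the weights of~\cite{source} and satisfy Assumptions~1--4 of that paper. In particular, the averages of the initial states over the sets $\cV\setminus S$, $S\in\cP$, are distinct. We need only the first test of the original selection rule~\cite[Algorithm~3, lines~5--6]{source}: agent $v$ returns $x^{(k)}_{v,\emptyset}$ whenever
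\begin{equation}\label{eq:old}
\bigl|x^{(k)}_{v,\{j\}}-x^{(k)}_{v,\emptyset}\bigr|>\varepsilon\qquad\text{for all }j\ne v .
\end{equation}

\subsection{Example I -- two faulty agents defeat the original rule}

Let $\cG$ be the complete graph on five agents with the edge $\{1,5\}$ removed, and let $f=2$. Assumption~\ref{ass:conn} holds. Agents $1$ and $2$ are faulty and always send $70$ and $0$, respectively. Let $(a_3,a_4,a_5)=(1,2,4)$, so the desired average is $7/3$.

All edges of $\cG\setminus S$ have the same weight. By~\eqref{eq:update}, the limit at a non-faulty agent is therefore the mean of the limits at its neighbors in $\cG\setminus S$. Solving these equations gives
\[
\begin{array}{c|cccccc}
S&\emptyset&\{1\}&\{2\}&\{3\}&\{4\}&\{5\}\\\hline
\text{agent }3&30&0&70&-&28&35\\
\text{agent }4&30&0&70&28&-&35\\
\text{agent }5&20&0&70&14&14&-
\end{array}
\]
For every $\varepsilon<2$, test~\eqref{eq:old} succeeds at all three agents for all large $k$. Under the original rule their states converge to $30$, $30$ and $20$, so they do not even agree. Under Algorithm~\ref{alg:main}, all three converge to $7/3$ by Theorem~\ref{th:sound}.

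\subsection{Example II -- connectivity of the non-faulty agents alone}

Let $f=1$ and consider two paths, each ending in a faulty agent that always sends $100$:
\[
\begin{array}{lll}
1-2-3-4,&\cF=\{4\},&(a_1,a_2,a_3)=(0,2,4);\\[2pt]
1-2-4-3,&\cF=\{3\},&(a_1,a_2,a_4)=(0,4,-1).
\end{array}
\]
In both cases $\cG\setminus\cF$ is connected, and agent $1$ hears only agent $2$. Apply Lemma~\ref{lem:limits} to each component of $\cG\setminus S$. In both cases, the entries in use at agents $1$ and $2$ have the limits
\[
\begin{array}{c|ccccc}
S&\emptyset&\{1\}&\{2\}&\{3\}&\{4\}\\\hline
\text{limit}&100&100&0&1&2
\end{array}
\]
Yet the desired average is $2$ in the first case and $1$ in the second. So no function of the limits observed by agent $1$ is correct in both. For small $\varepsilon$, test~\eqref{eq:old} sends the state of agent $1$ to $100$.

\section{Conclusions}\label{sec:conclusions}

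With a corrected selection rule, the iteration of~\cite{source} yields the exact average of the non-faulty agents, provided that at most $f$ agents are faulty, that each of them converges, and that no set of at most $f$ agents disconnects the network. The proof shows that the faulty set explains the limit table and that all explanations give the same value. Privacy holds for $f=0$ under the neighborhood condition of Theorem~\ref{th:private}. By Remark~\ref{rem:leak}, obtaining it for $f\ge1$ would require a change to the iteration itself.

\end{document}
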